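\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}

\title{Performance Bounds for Graphical Record Linkage\\ by Symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Record linkage asks which entries of noisy databases describe the same entity. For a Bayesian model of this task, Steorts, Barnes and Neiswanger bounded the Kullback--Leibler (KL) divergence between two linkage structures from above, and the probability of assigning a record to the wrong entity from below. Their proof imports a reverse Pinsker inequality and Fano's inequality. We give a self-contained proof from a two-term identity for the symmetrized divergence and the concavity of the logarithm. The proof also halves the divergence term in the error bound, which is best possible. The same identity gives a short proof of their companion bound for string data, in a corrected form.
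\end{abstract}

\section{Introduction}

Record linkage is the task of deciding which records, in one or more noisy databases, refer to the same entity. In the graphical approach of \cite{shf,steorts}, each record is a distorted copy of a latent entity, and the \emph{linkage structure} says which one. The main result of Steorts, Barnes and Neiswanger \cite[Theorem 1]{sbn} limits how well this structure can be recovered from categorical data. With $N$ entities, it gives an explicit constant $\gamma$ such that the KL divergence between any two linkage structures is at most $\gamma$, and every method misassigns a given record with probability at least
\begin{equation}\label{eq:old}
1-\frac{\gamma+\ln 2}{\ln (N-1)}.
\end{equation}

We give a simpler proof of this theorem. A distorted field does not depend on the entity behind it, so the noise cancels when we subtract the laws of that field under two entities. The \emph{symmetrized} divergence is a sum weighted by this difference, and therefore has only two nonzero terms per field. They give $\gamma$ at once. One application of Jensen's inequality then yields the error bound, with $\gamma/2$ in place of $\gamma$ and $N$ in place of $N-1$. We also reduce the string model to the categorical one.

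\subsection{Prior work}

The hit-miss distortion process is due to Copas and Hilton \cite{copas}. Limits on record linkage in other settings are studied in \cite{jld}. The only earlier proof of \eqref{eq:old} that we know is the original one. It computes an $L_1$ distance, applies the reverse Pinsker inequality $D(P\|Q)\le\|P-Q\|_1\ln(1/\min Q)$, and then cites Fano's inequality. The reverse Pinsker inequality is taken from \cite{bhk}, where it is in turn quoted from \cite{ekm}. Sharp inequalities of this kind are proved in \cite{sv,binette} by splitting the sample space according to the likelihood ratio and estimating each part. Short proofs of Fano-type inequalities appear in \cite{baraud,gms}. Inserting these proofs would make the original argument self-contained, but would keep all three of its stages. In our proof a single identity replaces the first two.

The general tools we use are classical. The symmetrized divergence is due to Jeffreys \cite{jeffreys}. It has been used to bound channel capacity \cite{arjmandi} and, together with Fano's method, to study private estimation \cite{djw}. Our Jensen step is the change of measure behind the Donsker--Varadhan variational formula, which Birg\'e \cite{birge} and Massart \cite{massart} used for Fano-type bounds. The constant $\ln(2-1/N)$ that it produces is also known; see \cite[Section 4.2]{gms}. We write this step out in full, and it needs no entropy, mutual information or data processing inequality. Our contribution is to see that the bound of \cite{sbn} can be read directly from the symmetrized divergence, and that the string case follows from the same calculation.

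Section \ref{sec:models} recalls the two models. Section \ref{sec:bounds} states the bounds and contains the whole proof of the main theorem. Section \ref{sec:kp} treats partition priors, and Section \ref{sec:discussion} examines the constants. The string bound is derived in the Appendix.

\section{Bayesian Record Linkage Models}\label{sec:models}

There are $N\ge 3$ records and $N$ latent entities, each with $p$ fields that take finitely many values. Field $\ell$ of record $j$ in database $i$ is $X_{ij\ell}$, and field $\ell$ of entity $a$ is $Y_{a\ell}$. A linkage structure $\Lambda$ gives each record a label $\Lambda_{ij}\in\{1,\dots,N\}$. The standard prior makes these labels independent and uniform.

As in \cite{sbn}, the entities $Y$ and all distortion parameters are held fixed. Given $\Lambda$, the entries of $X$ are independent, with joint law
\[
P_\Lambda(x)=\prod_{ij\ell} f_{\ell,\,Y_{\Lambda_{ij}\ell}}(x_{ij\ell}).
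\]
Here $f_{\ell,y}$ is the law of field $\ell$ when its true value is $y$. We drop the index $\ell$ when working with one field, and write $\delta_y$ for the point mass at $y$.

\subsection{The Categorical Model}

In the model of \cite{shf}, a field is copied correctly with probability $1-\beta_\ell$ and is otherwise redrawn from a distribution $\theta_\ell$. Thus
\begin{equation}\label{eq:cat}
f_{\ell,y}=(1-\beta_\ell)\,\delta_y+\beta_\ell\,\theta_\ell .
\end{equation}
We take all $\beta_\ell$ and $\theta_{\ell m}$ to be positive, as they are almost surely under the Beta and Dirichlet priors of the model.

\subsection{The Empirical Bayesian String Model}

In the model of \cite{steorts}, distortion favors strings close to the true one:
\begin{equation}\label{eq:str}
f_{\ell,y}=(1-\beta_\ell)\,\delta_y+\beta_\ell F_{\ell,y},
\qquad
F_{\ell,y}(m)=\frac{\alpha_\ell(m)\,e^{-c\,d(m,y)}}{Z_\ell(y)} .
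\end{equation}
Here $c>0$, $d$ is a metric, $\alpha_\ell$ is a positive probability vector on the set $S_\ell$ of values, and $Z_\ell(y)=\sum_m\alpha_\ell(m)e^{-c\,d(m,y)}$. In applications $\alpha_\ell$ is estimated from the data; we treat it as a fixed parameter, as the proof in \cite{sbn} does. Categorical fields are included by taking $d\equiv0$ on them.

\section{Performance Bounds by Symmetrization}\label{sec:bounds}

Let $D(P\|Q)=\sum_xP(x)\ln\{P(x)/Q(x)\}$, and let
\[
J(P,Q)=D(P\|Q)+D(Q\|P)=\sum_x\{P(x)-Q(x)\}\ln\frac{P(x)}{Q(x)} .
\]
Both quantities add over independent coordinates, because the logarithm of a product is a sum. Jensen's inequality $E\ln U\le\ln EU$, applied to a likelihood ratio, gives $D\ge0$ and hence $D\le J$.

Fix any nonempty set $\mathcal L$ of linkage structures, and put $\mathcal P=\{P_\Lambda:\Lambda\in\mathcal L\}$. An estimator $\hat\Lambda_{ij}(X)\in\{1,\dots,N\}$ may use all the records, as well as $Y$ and the parameters. Randomized estimators are covered by conditioning on their random seed.

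\subsection{Categorical Data}

\begin{theorem}\label{thm:cat}
Under model \eqref{eq:cat}, let $q_\ell=\beta_\ell\min_m\theta_{\ell m}$ and
\[
\gamma=\max_{\Lambda,\Lambda'\in\mathcal L}\;2\sum_{ij\ell}I(Y_{\Lambda_{ij}\ell}\ne Y_{\Lambda'_{ij}\ell})\,(1-\beta_\ell)\ln\frac1{q_\ell}.
\]
\begin{enumerate}
\item[i)] For all $P,Q\in\mathcal P$, we have $D(P\|Q)\le J(P,Q)\le\gamma$.
\item[ii)] Let $\Lambda$ have any prior $\pi$ on $\mathcal L$ under which $\Lambda_{ij}$ is uniform on $\{1,\dots,N\}$. Then every estimator satisfies
\[
\Pr(\hat\Lambda_{ij}\ne\Lambda_{ij})\ge1-\frac{\gamma/2+\ln2}{\ln N}.
\]
\end{enumerate}
\end{theorem}

The constant $\gamma$ is that of \cite[Theorem 1]{sbn}, and (ii) implies \eqref{eq:old}. Both parts of that theorem therefore follow.

\begin{rem}\label{rem:readings}
The statement in \cite{sbn} sums over all records but describes $\mathcal P$ as having $N$ members, so it can be read as varying either one label or all of them. Theorem \ref{thm:cat} covers both readings. If $\mathcal L$ consists of $N$ structures that differ only at record $ij$, then $\gamma$ equals
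\[
\gamma_1=\max_{a,b}\;2\sum_\ell I(Y_{a\ell}\ne Y_{b\ell})\,(1-\beta_\ell)\ln(1/q_\ell).
\]
If $\mathcal L$ contains all structures, then $\gamma=N\gamma_1$. Under the standard prior, conditioning on the other labels shows that (ii) holds with the smaller constant $\gamma_1$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:cat}]
For (i), take one entry $ij\ell$, with true values $y$ and $y'$ under the two structures. If $y=y'$, it contributes nothing to $J$. Otherwise $f_y-f_{y'}=(1-\beta)(\delta_y-\delta_{y'})$, and so
\begin{equation}\label{eq:key}
J(f_y,f_{y'})=(1-\beta)\left[\ln\frac{f_y(y)}{f_{y'}(y)}+\ln\frac{f_{y'}(y')}{f_y(y')}\right]\le2(1-\beta)\ln\frac1q,
\end{equation}
since the numerators are at most $1$ and the denominators at least $q$. Summing over the entries gives (i).

For (ii), let $s=\Pr(\hat\Lambda_{ij}=\Lambda_{ij})$. Let $W(\Lambda,x)$ be $N$ if $\hat\Lambda_{ij}(x)=\Lambda_{ij}$, and $1$ otherwise. Draw $\Lambda'\sim\pi$ independently of $(\Lambda,X)$, and set $U=W(\Lambda,X)\,P_{\Lambda'}(X)/P_\Lambda(X)$. A fixed guess is correct with prior probability $1/N$, so
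\[
EU=\sum_{\Lambda',x}\pi(\Lambda')P_{\Lambda'}(x)\sum_\Lambda\pi(\Lambda)W(\Lambda,x)=2-\frac1N .
\]
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
s\ln N-E\,D(P_\Lambda\|P_{\Lambda'})=E\ln U\le\ln2 .
\end{equation}
Since $\Lambda$ and $\Lambda'$ are exchangeable, $E\,D(P_\Lambda\|P_{\Lambda'})=\frac12E\,J(P_\Lambda,P_{\Lambda'})\le\gamma/2$. This gives (ii).
\end{proof}

\subsection{String and Categorical Data}

For strings the noise no longer cancels exactly. However, $f_y$ is a mixture of a law to which \eqref{eq:key} applies and a remainder of mass $1-e^{-2c\,d(y,y')}$. Let $q_\ell(y,y')$ be the smallest value taken by $f_{\ell,y}$ or $f_{\ell,y'}$.

\begin{theorem}\label{thm:str}
Under model \eqref{eq:str}, write $y=Y_{\Lambda_{ij}\ell}$ and $y'=Y_{\Lambda'_{ij}\ell}$, and let
\[
\kappa=\max_{\Lambda,\Lambda'\in\mathcal L}\sum_{ij\ell}I(y\ne y')\left[2(1-\beta_\ell)+1-e^{-2c\,d(y,y')}\right]\ln\frac1{q_\ell(y,y')}.
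\]
\begin{enumerate}
\item[i)] For all $P,Q\in\mathcal P$, we have $D(P\|Q)\le\kappa$.
\item[ii)] For any prior as in Theorem \ref{thm:cat}(ii) and any estimator,
\[
\Pr(\hat\Lambda_{ij}\ne\Lambda_{ij})\ge1-\frac{\kappa+\ln2}{\ln N}.
\]
\end{enumerate}
\end{theorem}

The Appendix gives the proof, and Section \ref{sec:kappa} compares $\kappa$ with the constant of \cite[Theorem 2]{sbn}.

\section{Partition Priors}\label{sec:kp}

In \cite[Section 4]{sbn} the bounds are carried over to Kolchin partition priors. That extension is contained in the theorems above. Draw a partition of the records from any distribution, and give its blocks distinct labels uniformly at random. The resulting prior is invariant under permutations of the labels, so each $\Lambda_{ij}$ is uniform. Theorems \ref{thm:cat} and \ref{thm:str} therefore apply with $\mathcal L$ the set of all structures. The passage to the one-record constant in Remark \ref{rem:readings} used independence of the labels, and we do not claim it here.

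\section{Discussion of the Constants}\label{sec:discussion}

Nothing in this section is needed for the proofs of the two theorems.

\subsection{The Categorical Constant}

Take one field with $N$ values and uniform $\theta$, give the entities distinct values, and fix $0<\beta<1$. Then $\gamma_1=2(1-\beta)\ln(N/\beta)$, and the lower bound in Theorem \ref{thm:cat}(ii), with $\gamma_1$, tends to $\beta$ as $N\to\infty$. Guessing the entity whose value was observed has error probability $\beta(1-1/N)$. The coefficient $1/2$ therefore cannot be lowered.

For the larger constant $\gamma=N\gamma_1$ and the standard prior, a union bound is already enough for (ii). Regenerate record $ij$ from entity $1$, keeping the same distortion indicators and replacement values. The new data are independent of $\Lambda_{ij}$, so on them any estimator succeeds with probability $1/N$. The data change only if some undistorted field has $Y_{\Lambda_{ij}\ell}\ne Y_{1\ell}$. Such a field has at least two values, so $q_\ell\le1/2$. Hence
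\[
s\le\frac1N+\max_a\sum_\ell I(Y_{a\ell}\ne Y_{1\ell})(1-\beta_\ell)\le\frac1N+\frac{\gamma_1}{2\ln2}=\frac{\gamma/2+\ln2}{N\ln2},
\]
and $N\ln2\ge\ln N$. The one-record reading is thus the substantive one.

\subsection{The String Constant}\label{sec:kappa}

Theorem 2 of \cite{sbn} concerns one record. With $y=Y_{a\ell}$ and $y'=Y_{b\ell}$, its constant is
\[
\kappa^*=\max_{a\ne b}\sum_\ell I(y\ne y')\left[2(1-\beta_\ell)+\bigl(1-e^{-c\,d(y,y')}\bigr)K_\ell(y)\right]\ln\frac1{\min Q},
\]
where $K_\ell(y)=\sum_mE[e^{-c\,d(m,y)}]$ and we take $\min Q=\min_{\ell,m}f_{\ell,Y_{b\ell}}(m)$. The letter $m$ serves there both as a summation index and as a random variable, which leaves two readings.

If $m$ is the summation index, then $K_\ell(y)=\sum_me^{-c\,d(m,y)}\ge1+e^{-c\,d(y,y')}$. Each bracket in $\kappa^*$ is then at least the corresponding bracket in $\kappa$. The sum defining $\kappa$ is symmetric in $a$ and $b$, so we may order the pair so that the smallest field probability occurs under $b$. It follows that the one-record constant $\kappa$ is at most $\kappa^*$, and Theorem \ref{thm:str} implies the published statement.

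The appendix of \cite{sbn} instead averages over $m\sim\alpha_\ell$, which gives $K_\ell(y)=|S_\ell|Z_\ell(y)$. This agrees with the first reading when $\alpha_\ell$ is uniform. However, the derivation there omits the normalizer in \eqref{eq:str}, and for general $\alpha_\ell$ the statement is false under this reading.

To see this, let $p=20$ and $N=2^{p}$. Give every field the values $0,1,2$ at mutual distance $1$, with
\[
\alpha(1)=\alpha(2)=1/N,\qquad \beta=1-1/N,\qquad e^{-c}=N^{-2}.
\]
Let the entities be the $N$ words in $\{1,2\}^p$. For $y\in\{1,2\}$ we have $Z(y)\le N^{-1}+N^{-2}$, so $K(y)\le6/N$ and $f_y(y)\ge1-1/N$. Also $\min Q\ge\beta N^{-3}\ge N^{-4}$. Thus $\kappa^*\le32p(\ln N)/N<0.01$, and the claimed lower bound on the error exceeds $0.94$. Yet guessing the entity that equals the observed record fails with probability at most $p/N<2\times10^{-5}$. By \eqref{eq:jensen}, the claimed divergence bound fails too. Theorem \ref{thm:str} is a replacement that holds for every $\alpha_\ell$.

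\section{Future Directions}

The categorical bound rests on the identity \eqref{eq:key}, and its leading coefficient is now sharp. We have not tried to optimize the string constant. All of these bounds also grant the estimator knowledge of the latent entities, and it would be useful to measure the further loss from having to estimate them.

\appendix

\section{Derivation of Theorem \ref{thm:str}}

\begin{proof}
Take one entry with true values $y\ne y'$, and put $t=e^{-c\,d(y,y')}$ and $q=q_\ell(y,y')$. By the triangle inequality, $e^{-c\,d(m,y)}/e^{-c\,d(m,y')}$ lies in $[t,1/t]$ for every $m$, and hence so does $Z(y)/Z(y')$. Therefore
\begin{equation}\label{eq:ratio}
F_y\ge t^2F_{y'}\qquad\text{and}\qquad F_y(y')=\frac{t\,\alpha(y')}{Z(y)}\le F_{y'}(y').
\end{equation}
(The first inequality is the usual estimate for the exponential mechanism \cite{mt}.)

Let $h=(1-\beta)\delta_y+\beta F_{y'}$. Then $h$ and $f_{y'}$ are categorical laws of the form \eqref{eq:cat} with the same noise $\theta=F_{y'}$, so the identity in \eqref{eq:key} applies to them. Its denominators are $f_{y'}(y)\ge q$ and, by \eqref{eq:ratio}, $h(y')\ge f_y(y')\ge q$. Hence $D(h\|f_{y'})\le2(1-\beta)\ln(1/q)$.

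By \eqref{eq:ratio} we also have $f_y\ge t^2h$, so $f_y=t^2h+(1-t^2)g$ for some probability distribution $g$. Since $g/f_{y'}\le1/q$, we have $D(g\|f_{y'})\le\ln(1/q)$. Convexity of $u\ln u$ now gives
\[
D(f_y\|f_{y'})\le t^2D(h\|f_{y'})+(1-t^2)D(g\|f_{y'})\le\left[2(1-\beta)+1-t^2\right]\ln\frac1q .
\]
Summing over the entries gives (i). Inequality \eqref{eq:jensen} used no property of the laws $P_\Lambda$ other than positivity, and combining it with (i) gives (ii).
\end{proof}

\end{document}
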